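# Possibilistic Resolution for Quantified Constraints under Partial Inconsistency: Completeness and a Dichotomy

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Refutation by resolution is extended to a first-order possibilistic logic without equality, whose assertions are arbitrary closed, upward closed constraints on degrees of necessity and possibility. Assertions may be combined by conjunction, disjunction and both quantifiers, and the semantics tolerates partial inconsistency. For every knowledge base, finite or not, the inconsistency degree is the supremum of the valuations of its refutations. We then ask when one refutation reaches this degree. For every countable family of constraints containing the weights 1 and the comparison of possibility degrees, either this happens for all finite bases of positive degree, or entailment is $\Pi^0_2$-hard and no effective proof system is sound and complete. Ordinal constraints fall on the first side, and so do rules that propagate possibility by left-continuous t-norms. Rational bounds on product-based conditional possibility are classified completely.

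## 1 INTRODUCTION

Lang, Dubois and Prade (1991) gave possibilistic logic a semantics in which contradiction itself can be possible or certain to some degree. They reduced deduction to the computation of this inconsistency degree, and proved that the best refutation by resolution yields it in two cases: finite sets of necessity-valued first-order formulas, and finite sets of propositional clauses with both kinds of weights. They showed that their rule is incomplete for possibility-valued first-order clauses, suggested indexing as a remedy, and left disjunctions of weighted formulas for later work.

Two later results are closest to ours. Hollunder (1994) obtained a complete method, based on classical entailment tests, for finite sets of closed first-order formulas with both kinds of weights. Dubois, Prade and Schockaert (2017) axiomatized generalized possibilistic logic, which allows Boolean combinations of weighted formulas but is propositional and has a finite scale. Neither language can say that, for every $x$, an alarm is at least half as possible as a leak in $x$.

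Here such statements are allowed, and resolution remains complete in the sense that the inconsistency degree is the supremum of the valuations of the refutations (Proposition 4). This form of completeness goes back to Pavelka (1979), and is known for Hilbert systems of Łukasiewicz and continuous logic (Hájek, 1998; Ben Yaacov and Pedersen, 2010).

The 1991 theorem also says that the supremum is attained. With numerical constraints this can fail. Validity in Łukasiewicz predicate logic is $\Pi^0_2$-complete (a theorem of Ragaz; see Hájek, 1998), and the hyperresolution calculus of Guller (2026) for product logic is complete under an infinitary condition. Sufficient conditions for attainment are known for weighted Horn programs (van Emden, 1986; Kifer and Subrahmanian, 1992). Our main result, Proposition 5, shows that a failure of attainment cannot be repaired by changing the calculus. Take any countable family of constraints containing the weights 1 and the comparison of possibility degrees. If resolution misses the degree of one finite base over this family, then no effective system is sound and complete for the family. We know of no earlier result of this kind for possibilistic resolution.

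Several tools are borrowed. Worlds are named by terms, as in modal resolution (Ohlbach, 1988). Unification is sorted (Walther, 1987). Constraints are decomposed into clauses of intervals, as in regular signed logic (Hähnle, 1994).

Section 2 gives the language and its semantics. Section 3 presents the calculus and the results. The longer proofs are in the Annexes.

## 2 QUANTIFIED CONSTRAINTS: LANGUAGE AND SEMANTICS

### 2.1 LANGUAGE

*Classical formulas* are first-order formulas without equality. A *constraint* is a nonempty, topologically closed, upward closed set $M\subseteq[0,1]^n$, each of whose $n$ places is marked $N$ or $\Pi$. An *assertion* is an expression $M(\varphi_1,\dots,\varphi_n)$, where the $\varphi_i$ are classical formulas, possibly with free variables. It says that the vector of their necessity or possibility degrees, according to the marks, belongs to $M$.

*Possibilistic formulas* are built from assertions by $\wedge,\vee,\forall,\exists$. There is no negation at this level. A *base* is any set of closed possibilistic formulas.

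The unary constraints $[\alpha,1]$, with $0<\alpha\le1$, are called *thresholds*. They give the usual weighted formulas $(\varphi\ (N\ \alpha))$ and $(\varphi\ (\Pi\ \alpha))$.

### 2.2 SEMANTICS

A *structure* $S$ consists of:

- a nonempty domain, with an interpretation of the function symbols;
- a nonempty set $\Omega$ of worlds, each interpreting the predicates on this domain;
- a map $\pi:\Omega\to[0,1]$, and a number $b\in[0,1]$, the possibility of the absurd world.

We require that $b=1$ or that $\pi(\omega)=1$ for some $\omega$. For a classical formula with parameters in the domain, put
$$\Pi(\varphi)=\sup\{\pi(\omega):\omega\models\varphi\},\qquad \hat\Pi(\varphi)=\max(b,\Pi(\varphi)),\qquad \hat N(\varphi)=1-\Pi(\neg\varphi),$$
where $\sup\emptyset=0$. Assertions are evaluated with $\hat\Pi$ at $\Pi$-places and $\hat N$ at $N$-places. The outer connectives and quantifiers are classical. Every base has a model: take $\pi=0$ and $b=1$.

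On closed weighted formulas this is the inconsistency-tolerant semantics of Lang et al. (1991). The common domain is no restriction there. Any set of classical interpretations can be pulled back, along surjective homomorphisms, to one large term algebra, and this preserves sentences without equality.

The *comparison* is the constraint $x+y\ge1$ with marks $\Pi,N$. Applied to $\varphi$ and $\neg\psi$, it is written $\psi\preceq\varphi$ and means $\Pi(\psi)\le\hat\Pi(\varphi)$. More generally, let $g:[0,1]^m\to[0,\infty)$ be nondecreasing and lower semicontinuous, with $g(0,\dots,0)\le1$. The constraint $x_0\ge g(1-x_1,\dots,1-x_m)$ expresses the *propagation rule*
$$\hat\Pi(\varphi)\ge g(\Pi(\psi_1),\dots,\Pi(\psi_m)).$$

When $b=0$, upward closure costs no expressive power. Any nonempty closed set $K$ of values of $(\Pi(\varphi_i))_i$ is expressed by the constraint $\{(x,y):x\ge k\text{ and }y\ge1-k\text{ for some }k\in K\}$ on the degrees $\hat\Pi(\varphi_i)$ and $\hat N(\neg\varphi_i)$.

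### 2.3 DEGREES OF PARTIAL INCONSISTENCY

We identify the valuation $(\Pi\ \beta)$ with the number $\beta$, and $(N\ \alpha)$ with $1+\alpha$. Valuations then form the interval $[0,2]$. For closed $\varphi$ let $v_S(\varphi)=\hat\Pi(\varphi)+\hat N(\varphi)$. Since $\hat N(\varphi)>0$ forces $\hat\Pi(\varphi)=1$, the structure $S$ satisfies $(\varphi\ w)$ iff $v_S(\varphi)\ge w$. Put
$$\mathrm{Val}(\mathcal F,\varphi)=\inf\{v_S(\varphi):S\models\mathcal F\},\qquad \mathrm{Incons}(\mathcal F)=\mathrm{Val}(\mathcal F,\bot).$$
Thus $\mathcal F$ entails $(\varphi\ w)$ iff $\mathrm{Val}(\mathcal F,\varphi)\ge w$. If $b<1$, then $v_S(\bot)=b$. Hence, for $0<\beta\le1$, we have $\mathrm{Incons}(\mathcal F)<\beta$ iff $\mathcal F$ has a model with $b<\beta$.

A structure is *witnessed* if the supremum defining $\Pi(\varphi)$ is attained for every $\varphi$ with parameters that holds in some world.

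**Proposition 1.** Every base $\mathcal F$ has a witnessed model $S$ with $v_S(\bot)=\mathrm{Incons}(\mathcal F)$.

*Proof.* We use the ultraproduct of continuous model theory (Chang and Keisler, 1966). Take models $S_k$ with $v_{S_k}(\bot)\to\mathrm{Incons}(\mathcal F)$, and a nonprincipal ultrafilter on $\mathbb N$. Form the ultraproduct of the domains and of the sets of worlds, and define $\pi$ and $b$ as limits along the ultrafilter. Normalization is preserved.

By Łoś's theorem, $\Pi(\varphi(\bar a))\le\lim\Pi_k(\varphi(\bar a_k))$. If $\varphi(\bar a_k)$ holds in some world for almost all $k$, choose such worlds with possibility within $1/k$ of the supremum. They give a world attaining the limit. Otherwise no world satisfies $\varphi(\bar a)$, and both sides are 0. So $S$ is witnessed, and its degrees are the limits of those of the $S_k$.

Since constraints are closed, an assertion true at $\bar a_k$ for almost all $k$ is true at $\bar a$. This implication passes through $\wedge,\vee,\forall,\exists$ by induction. Hence $S\models\mathcal F$. ∎

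## 3 AUTOMATED DEDUCTION WITH QUANTIFIED CONSTRAINTS

### 3.1 CLAUSAL FORM

First put the outer quantifiers of each formula in prenex form and Skolemize them. This preserves the inconsistency degree. A combination of assertions by $\wedge$ and $\vee$ can be read as one assertion, with all their places. So we may assume that each formula has the *normal form*
$$\forall\bar x\ M(\varphi_1,\dots,\varphi_n).$$

A *bound* is a nonempty interval $[a,1]$ or $(a,1]$ contained in $(0,1]$. The *dual* of a bound $U$ is the bound $U^\circ=\{y\in[0,1]:1-y\notin U\}$.

A *cover* of $M$ is a tuple $(U_1,\dots,U_n)$ of bounds or empty sets such that every $m\in M$ has $m_i\in U_i$ for some $i$. Its *valuation* is the least of the following numbers, over the nonempty $U_i$: $\inf U_i$ at a $\Pi$-place, and $1+\inf U_i$ at an $N$-place.

A set of covers is *adequate* if every cover contains one of its members, place by place. We fix an adequate set for each $M$. All results hold for any such choice, for instance for the set of all covers.

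If $M$ is a combination of thresholds $\alpha_i$, the clauses of its conjunctive normal form give a finite adequate set. Indeed, given a cover, put $m_i=0$ if $\alpha_i\in U_i$ and $m_i=\alpha_i$ otherwise. Then $m\notin M$, so $m$ falsifies a clause, and the cover contains that clause.

Now give every predicate an extra argument, its *index*, which denotes a world. Write $\varphi[u]$ for $\varphi$ with the index $u$ in all its atoms. Each index variable and each index-valued function symbol has a *sort*, which is a bound. The sort of a compound index is that of its head symbol. With each cover in the adequate set associate the formula
$$\forall\bar x\bigvee_{U_i\ne\emptyset}\tau_i,\qquad
\tau_i=\begin{cases}\exists u{:}U_i\ \ \varphi_i[u]&\text{at a $\Pi$-place,}\\ \forall u{:}U_i^\circ\ \ \varphi_i[u]&\text{at an $N$-place.}\end{cases}\tag{1}$$
Put (1) in clausal form as usual, using a new function symbol of sort $U$ for an existential index of sort $U$. Give every resulting clause the valuation of the cover. The set of all these weighted clauses is the *clausal form* $\mathcal C(\mathcal F)$.

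An *indexed interpretation* is a classical structure of objects and worlds, with a nonempty set of worlds $W_U$ for each bound $U$, such that $W_U\subseteq W_V$ whenever $U\subseteq V$. Variables and function symbols of sort $U$ take their values in $W_U$. As the sorts are nonempty, Skolemization has its usual properties: the clauses imply (1), and each model of (1) expands to a model of the clauses.

### 3.2 THE INDEXED RESOLUTION RULE

A substitution is *admissible* if it replaces each index variable of sort $V$ by an index whose sort is contained in $V$. The only rule is
$$\frac{(c_1\ w_1)\qquad(c_2\ w_2)}{(R(c_1,c_2)\ \ \min(w_1,w_2))}\tag{IR}$$
where $R(c_1,c_2)$ is a resolvent, factoring included, under a most general admissible unifier. A derivation of $(\bot\ w)$ is a *refutation of valuation* $w$.

The rule of Lang et al. (1991) is recovered as follows. A clause $(c\ (N\ \alpha))$ receives an index variable of sort $(1-\alpha,1]$, and $(c\ (\Pi\ \beta))$ receives an index constant of sort $[\beta,1]$. Two variables always unify. A variable and a constant unify iff $\alpha+\beta>1$. Distinct constants never unify. What (IR) adds is that two descendants of the same possibility-valued formula can be resolved together.

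**Lemma 1.** A set of indexed clauses, with valuations ignored, yields the empty clause iff no indexed interpretation satisfies it.

*Proof.* This is a simple case of sorted resolution (Walther, 1987). Admissible instances and resolvents preserve truth, which gives one direction.

For the other, add an object constant and an index constant of sort $\{1\}$. If the admissible ground instances are propositionally satisfiable, we obtain an indexed Herbrand model, in which $W_U$ consists of the ground indices whose sort is contained in $U$. Otherwise there is a ground refutation.

The usual lifting argument only requires that admissibly unifiable expressions have an admissible unifier $\sigma$ with $\theta=\sigma\theta$ for all admissible unifiers $\theta$. Robinson's algorithm gives one if, when two index variables meet, it eliminates the one of larger sort. This is possible because bounds are nested. A binding of a variable $u$ to a non-variable index $t$ is admissible, because $u\theta=t\theta$ has the sort of $t$. ∎

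**Proposition 2** *(soundness).* Every refutation from $\mathcal C(\mathcal F)$ has valuation at most $\mathrm{Incons}(\mathcal F)$.

*Proof.* Let $w>\mathrm{Incons}(\mathcal F)$, and take $S$ as in Proposition 1. Let $o$ be a world of greatest possibility, and put $W_U=\{\omega:\pi(\omega)\in U\}\cup\{o\}$. By Lemma 1 it suffices to verify (1) for covers of valuation at least $w$. Given $\bar a$, the degree of some $\varphi_i(\bar a)$ lies in $U_i$.

(i) At a $\Pi$-place, $\inf U_i\ge w>b$, so $\Pi(\varphi_i(\bar a))\in U_i$. A world attaining this degree verifies $\tau_i$.

(ii) At an $N$-place, every world $\omega$ falsifying $\varphi_i(\bar a)$ has $1-\pi(\omega)\in U_i$, that is, $\pi(\omega)\notin U_i^\circ$. It remains to check that $\pi(o)\in U_i^\circ$, which means $\hat N(\bot)\notin U_i$. This is clear if $\hat N(\bot)=0$. Otherwise $1+\hat N(\bot)=v_S(\bot)<w\le1+\inf U_i$. ∎

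### 3.3 REFUTATION BY RESOLUTION

To evaluate a closed classical formula $\varphi$, add $(\neg\varphi\ (N\ 1))$ to the base, take the clausal form, and search for refutations of high valuation. The first step is justified by adapting the construction in the Annex of Lang et al. (1991).

**Proposition 3** *(reduction to inconsistency).* For every base $\mathcal F$ and closed classical formula $\varphi$,
$$\mathrm{Val}(\mathcal F,\varphi)=\mathrm{Incons}(\mathcal F\cup\{(\neg\varphi\ (N\ 1))\}).$$

*Proof.* In a model of the enlarged base, $\Pi(\varphi)=0$, so $v(\varphi)=v(\bot)$. This gives $\le$.

Conversely, let $S\models\mathcal F$. Obtain $S'$ by setting $\pi$ to 0 on the worlds satisfying $\varphi$, and replacing $b$ by $\max(b,\Pi(\varphi))$. Normalization is preserved, and no degree $\hat N$ or $\hat\Pi$ decreases. So $S'$ satisfies the enlarged base, and $v_{S'}(\bot)=v_S(\varphi)$. ∎

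**Proposition 4** *(completeness).* For every base $\mathcal F$, the degree $\mathrm{Incons}(\mathcal F)$ is the supremum of the valuations of the refutations from $\mathcal C(\mathcal F)$. If $\mathcal F$ is finite and $\mathrm{Incons}(\mathcal F)>1$, the supremum is attained.

The proof is in Annex A.

**Corollary 1.**

(a) $\mathrm{Val}(\mathcal F,\varphi)$ is the supremum of the valuations of the refutations from $\mathcal C(\mathcal F\cup\{(\neg\varphi\ (N\ 1))\})$.

(b) $\mathcal F$ has a model with $b=0$ iff $\mathcal C(\mathcal F)$ has no refutation of positive valuation.

These follow from Proposition 4, using Proposition 3 for (a) and Proposition 1 for (b).

N.B.: Closedness cannot be dropped from (b), for any sound calculus with finite proofs. Let $M$ be upward closed, and let $a\notin M$ lie in its closure. Apply $M$ to distinct letters, with $q_i$ at $\Pi$-places and $\neg q_i$ at $N$-places. For each $c\in(a_i,1)$ add $(\neg q_i\ (N\ 1-c))$ in the first case and $(q_i\ (\Pi\ 1-c))$ in the second. When $b=0$, this says that the $i$-th degree is at most $c$. Every finite part of this base has a model with $b=0$, obtained from a point of $M$ near $a$. Such a model of the whole base would put $a$ in $M$.

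### 3.4 OPTIMAL REFUTATIONS

A *family* is a countable set $\mathcal M$ of named constraints that contains the comparison and the thresholds $(N\ 1)$ and $(\Pi\ 1)$. A base is *over* $\mathcal M$ if all its assertions, before normalization, use constraints of $\mathcal M$. Finite bases over $\mathcal M$ are thus finite strings.

The family is *exact* if every finite base $\mathcal F$ over $\mathcal M$ with $\mathrm{Incons}(\mathcal F)>0$ has a refutation of valuation $\mathrm{Incons}(\mathcal F)$. By Proposition 3, every consequence $(\varphi\ w)$, $w>0$, of a finite base over $\mathcal M$ is then established by a single refutation.

**Proposition 5** *(dichotomy).* Let $\mathcal M$ be a family. Either $\mathcal M$ is exact, or there are a finite subfamily $\mathcal M_0$ and a finite base over $\mathcal M_0$ whose inconsistency degree $\beta\in(0,1]$ has both of the following properties.

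(a) The set of finite bases over $\mathcal M_0$ that entail $(\bot\ (\Pi\ \beta))$ is $\Pi^0_2$-hard under many-one reductions.

(b) $\beta$ is the limit of a strictly increasing sequence of inconsistency degrees of finite bases over $\mathcal M_0$.

The proof is in Annex B. It assumes nothing about the computability of the constraints.

Call $\mathcal M$ *effective* if, whenever $w$ is the inconsistency degree of a finite base over $\mathcal M$, the finite bases over $\mathcal M$ entailing $(\bot\ w)$ form a recursively enumerable (r.e.) set. Any effective proof system that is sound and complete for these entailments makes $\mathcal M$ effective.

**Corollary 2.** Every effective family is exact. If the constraints are semialgebraic and are named by definitions with rational coefficients, then conversely every exact family is effective, and its finite bases have algebraic inconsistency degrees.

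*Proof.* The first claim follows from Proposition 5(a).

For the converse, allow all covers. This keeps every refutation and is still sound. The *shape* of a refutation is obtained by replacing the endpoints of its bounds by variables, and recording the order relations among these endpoints, their complements to 1, and 0 and 1. The shapes for a finite base $\mathcal G$ can be enumerated. Being a cover is a first-order condition in the real field. So the valuations of the refutations of a given shape form a semialgebraic set, effectively defined over $\mathbb Q$.

By exactness and soundness, a positive $\mathrm{Incons}(\mathcal G)$ is the maximum of one of these sets, hence is algebraic. For algebraic $w>0$, we have $\mathrm{Incons}(\mathcal G)\ge w$ iff some shape admits a valuation at least $w$. For each shape this is decidable (Tarski, 1951). ∎

Proposition 5(b) lets us prove exactness by purely semantic arguments. Call a constraint *ordinal* if it is invariant under every increasing bijection $h$ of $[0,1]$ with $h(1-y)=1-h(y)$. An example is $x+y\ge1$, with any marks.

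**Proposition 6** *(exact families).* A family is exact in each of the following cases.

(i) Its members are thresholds and ordinal constraints.

(ii) Its members are thresholds and propagation rules whose functions satisfy $g(y_1,\dots,y_m)\le\min_j y_j$.

Case (i) covers all combinations of weighted first-order formulas by $\wedge,\vee,\forall,\exists$. Case (ii) allows any countable collection of left-continuous t-norms to be used together.

*Proof.* We fix a finite subfamily and exclude Proposition 5(b). Consider a finite base of inconsistency degree less than 1. By Proposition 1 it has a witnessed model whose $b$ equals this degree, and no model has a smaller $b$.

(i) Let $Q$ consist of $0,\frac12,1$, the thresholds and their complements to 1. If $b\notin Q$, some $h$ as above fixes $Q$ pointwise and has $h(b)<b$. Applying $h$ to $\pi$ and $b$ applies $h$ to all degrees, and so gives a model with smaller $b$. Hence $b$ lies in the finite set $Q$.

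(ii) Let $T\subseteq[0,1]$ be the least set that contains 0, 1 and the $\Pi$-thresholds, and is closed under the functions $g$ whenever their value is at most 1. We first prove, for arbitrary propagation rules:

(∗) if $T$ has no infinite strictly increasing sequence, then $b\in T$.

Put $h(y)=\max\{t\in T:t\le y\}$, and apply $h$ to $\pi$ and $b$. Since the model is witnessed, this applies $h$ to all values of $\Pi$ and $\hat\Pi$. The $\Pi$-thresholds are preserved because they lie in $T$, and the $N$-thresholds because $h(y)\le y$. If $y_0\ge g(y_1,\dots,y_m)$, then $g(h(y_1),\dots,h(y_m))$ is an element of $T$ that is at most $y_0$, hence at most $h(y_0)$. So we obtain a model, and $h(b)=b$. This proves (∗).

Higman (1952) proved that a finitely generated algebra with finitely many operations is well-quasi-ordered by any quasi-order for which the operations are monotone and every result lies above its arguments. When all $g\le\min$, this applies to $T$ with the reversed order. So $T$ has no infinite strictly increasing sequence, and (∗) excludes Proposition 5(b). ∎

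Product-based conditioning defines $\Pi(\psi\mid\varphi)=\Pi(\varphi\wedge\psi)/\Pi(\varphi)$. After clearing the denominator, bounds on it take the form of rules
$$\hat\Pi(\chi)\ge\lambda\,\Pi(\chi'),\tag{2}$$
with $\lambda<1$ for lower bounds and $\lambda>1$ for upper bounds.

**Proposition 7** *(conditional bounds).* Let $\Lambda$ be a set of positive rationals different from 1. Consider the family consisting of the rational thresholds, the comparison and the rules (2) for $\lambda\in\Lambda$. It is exact iff $\log\lambda/\log\lambda'$ is rational for all $\lambda<1<\lambda'$ in $\Lambda$. If such a ratio is irrational, entailment of $(\bot\ (\Pi\ \lambda/\lambda'))$ by finite bases is $\Pi^0_2$-hard.

The proof is in Annex C. For example, the lower bound $1/2$ can be combined with the upper bound $1/4$ without losing exactness. If it is combined with the upper bound $1/3$, no effective calculus is sound and complete.

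### 3.5 ILLUSTRATIVE EXAMPLE

Suppose that a leak somewhere is quite possible, that an alarm is at least half as possible as any leak, and that we are fairly certain that there is no alarm:
$$(\exists x\,\mathrm{Leak}(x)\ (\Pi\ 0.8)),\qquad \forall x\ \ \hat\Pi(\mathrm{Alarm})\ge\tfrac12\Pi(\mathrm{Leak}(x)),\qquad(\neg\mathrm{Alarm}\ (N\ 0.7)).$$
The second constraint is $x_0\ge(1-x_1)/2$, which has the cover $([0.4,1],(0.2,1])$. We obtain these clauses.

| | Clause | Sorts | Valuation |
|---|---|---|---|
| $C_1$ | $\mathrm{Leak}(c)[k]$ | $k:[0.8,1]$ | $(\Pi\ 0.8)$ |
| $C_2$ | $\mathrm{Alarm}[h(x)]\vee\neg\mathrm{Leak}(x)[u]$ | $h:[0.4,1]$, $u:[0.8,1]$ | $(\Pi\ 0.4)$ |
| $C_3$ | $\neg\mathrm{Alarm}[u']$ | $u':(0.3,1]$ | $(N\ 0.7)$ |

From $C_1$ and $C_2$ we get $(\mathrm{Alarm}[h(c)]\ (\Pi\ 0.4))$, and then $C_3$ gives $(\bot\ (\Pi\ 0.4))$. This is optimal, since one fully possible world with a leak and no alarm is a model when $b=0.4$.

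The open bound matters. A cover $([t,1],[a,1])$ allows the first step only if $a>0.2$, and then $t\le(1-a)/2<0.4$.

## CONCLUSION

One resolution rule, which only takes minima and compares bounds, determines the inconsistency degree as a supremum for all first-order bases of closed, upward closed constraints. For families containing the comparison and the weights 1, it reaches every positive degree of a finite base whenever some effective calculus is sound and complete.

Strict inequalities between degrees lie outside the language. The N.B. of Section 3.3 shows that this is unavoidable for infinite bases, but finite bases with strict comparisons remain to be studied. We also do not know whether the exactness of a finite semialgebraic family is decidable.

## Annex A: Proposition 4

The base is in normal form. Put $\psi_i=\varphi_i$ at a $\Pi$-place and $\psi_i=\neg\varphi_i$ at an $N$-place. The $i$-th degree is then $\max(b,\Pi(\psi_i))$ or $1-\Pi(\psi_i)$, respectively.

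A *grade* is a symbol $r$ ($0\le r\le1$), $r^-$ ($0<r\le1$) or $r^+$ ($0\le r<1$). Its *real part* is $r$. Grades are ordered by their real parts, and then by $r^-<r<r^+$. Within $[0,1]$ put
$$B_\varepsilon(r)=\{r\},\qquad B_\varepsilon(r^-)=(r-\varepsilon,r),\qquad B_\varepsilon(r^+)=(r,r+\varepsilon).$$
A grade $\gamma$ *lies in* a bound $U$ if $B_\varepsilon(\gamma)\subseteq U$ for small $\varepsilon$. Otherwise these sets are disjoint for small $\varepsilon$.

Every set of bounds closed under enlargement is the set of bounds in which a unique grade lies. The empty set corresponds to 0. For a nonempty set, let $r$ be the supremum of its left endpoints. The grade is $r^+$ if the set contains $(r,1]$. Failing that, it is $r$ if the set contains $[r,1]$, and $r^-$ otherwise. Larger sets correspond to larger grades.

**Lemma 2.** Let $0<\beta\le1$, and suppose that no refutation from $\mathcal C(\mathcal F)$ has valuation at least $\beta$. Then there are a domain and a set of worlds over it, each world having a grade, such that the following hold.

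(i) Some world $o$ has grade 1.

(ii) If a classical formula $\psi$ with parameters holds in some world, then the worlds satisfying it have a greatest grade $\gamma(\psi)$. (Otherwise we put $\gamma(\psi)=0$.)

(iii) For each formula $\forall\bar x\,M(\varphi_1,\dots,\varphi_n)$ of $\mathcal F$, each $\bar a$ and each $\varepsilon>0$, there are $b<\beta$ and $y_i\in B_\varepsilon(\gamma(\psi_i(\bar a)))$ such that $M$ contains the vector with entries $\max(b,y_i)$ at $\Pi$-places and $1-y_i$ at $N$-places.

*Proof.* By Lemma 1, the formulas (1) of valuation at least $\beta$ hold in some indexed interpretation. Regard the $W_U$ as predicates, and pass to an $\aleph_0$-saturated elementary extension. Give each world $\omega$ the grade corresponding to $\{U:\omega\in W_U\}$. Any $o\in W_{\{1\}}$ satisfies (i).

For (ii), take the formula $\psi[u]$ together with the formulas $u\in W_U$, for all $U$ such that $W_U$ contains a world satisfying $\psi$. This set is finitely satisfiable, since the $W_U$ are nested. A world realizing it has the greatest grade.

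For (iii), write $\gamma_i=\gamma(\psi_i(\bar a))$. Decrease $\varepsilon$ so that each $B_\varepsilon(\gamma_i)$ is contained in $[0,\beta)$ or in $[\beta,1]$. Put
$$J_i=\begin{cases}1-B_\varepsilon(\gamma_i)&\text{at an $N$-place,}\\ B_\varepsilon(\gamma_i)&\text{at a $\Pi$-place with }\gamma_i\ge\beta,\\ [0,\beta)&\text{at a $\Pi$-place with }\gamma_i<\beta.\end{cases}$$
Suppose that some $m\in M$ lies in $\prod_iJ_i$. At places of the first two kinds, read $y_i$ from $m_i$. At places of the third kind, choose $y_i\in B_\varepsilon(\gamma_i)$ freely. Let $b$ be the largest $m_i$ at places of the third kind, or 0 if there is none. The resulting vector dominates $m$, and (iii) holds.

Suppose instead that $M$ misses $\prod_iJ_i$. Let $U_i$ be the set of points of $[0,1]$ greater than all points of $J_i$. Since $M$ is upward closed, $(U_i)_i$ is a cover. At $\Pi$-places, $U_i\subseteq[\beta,1]$. So a cover $(V_i)_i$ of the adequate set contained in it has valuation at least $\beta$, and one of its disjuncts $\tau_i$ holds at $\bar a$.

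- At a $\Pi$-place, $\gamma_i$ then lies in $V_i$. Hence $\gamma_i\ge\beta$, and $J_i$ meets $V_i$.
- At an $N$-place, no world of $W_{V_i^\circ}$ satisfies $\psi_i(\bar a)$, so $\gamma_i$ does not lie in $V_i^\circ$. Hence $1-y\in V_i$ for some $y\in B_\varepsilon(\gamma_i)$, and again $J_i$ meets $V_i$.

Both contradict $V_i\subseteq U_i$. ∎

*Proof of Proposition 4.* Let $0<w\le2$, and suppose that no refutation has valuation at least $w$. In view of Proposition 2, it suffices to show that $\mathrm{Incons}(\mathcal F)\le w$, with strict inequality when $\mathcal F$ is finite and $w>1$.

*Case (i): $w=(\Pi\ \beta)$.* Apply Lemma 2. Let $\pi(\omega)$ be the real part of the grade of $\omega$, and let $b=\beta$. Then $\Pi(\psi)$ is the real part of $\gamma(\psi)$. In Lemma 2(iii), raise $b$ to $\beta$ and let $\varepsilon\to0$. Since $M$ is upward closed and closed, we have a model of $\mathcal F$. As $\pi(o)=1$, it has $v(\bot)=\beta$.

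*Case (ii): $w=(N\ \alpha)$, $\alpha>0$.* Take an indexed interpretation satisfying the clauses of valuation at least $w$, and a world $o\in W_{\{1\}}$. Consider the structure with the single world $o$, with $b=1$ and $\pi(o)=1-t$. It has $v(\bot)=1+t$.

Given a formula of $\mathcal F$ and a tuple $\bar a$, let $I$ be the set of $N$-places where $\varphi_i(\bar a)$ is false at $o$. The vector of degrees is $m(I,t)$, which equals $t$ on $I$ and 1 elsewhere.

Suppose that $m(I,t)\notin M$ for all $t<\alpha$. Then the tuple with $[\alpha,1]$ on $I$ and $\emptyset$ elsewhere is a cover. A cover of the adequate set contained in it has valuation at least $w$, so $\tau_i$ holds for some $i\in I$. As $o$ belongs to every sort, $\varphi_i(\bar a)$ is true at $o$, a contradiction.

So $m(I,t)\in M$ for some $t<\alpha$, and hence for all larger $t$. Taking $t=\alpha$ gives a model. If $\mathcal F$ is finite, there are finitely many pairs $(M,I)$, and some $t<\alpha$ already gives a model. ∎

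## Annex B: Proposition 5

We turn a base without an optimal refutation into a system of conditions on real numbers. Each condition can be satisfied arbitrarily near a fixed assignment of grades, although they cannot all be satisfied together with $b<\beta$. We then impose the conditions one at a time on successive copies of the variables, and use comparisons to force the copies to converge.

### B.1 Systems

A *template* is a combination, by $\wedge$ and $\vee$, of assertions whose $\Pi$-places hold a propositional letter or $\bot$, and whose $N$-places hold a negated letter. A *condition* is obtained from a template by substituting letters for letters. A *system* is a set of conditions, in countably many letters, coming from finitely many templates.

A *solution* consists of $b\in[0,1]$ and a number $z_q\in[0,1]$ for each letter $q$, such that all conditions hold when places holding $q$, $\bot$ and $\neg q$ receive the values $\max(b,z_q)$, $b$ and $1-z_q$. The solutions form a closed set, and increasing $b$ preserves them.

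Write $\mathbf 1(q)$ for $(q\ (\Pi\ 1))$ and $\mathbf 0(q)$ for $(\neg q\ (N\ 1))$. When $b<1$, these mean $z_q=1$ and $z_q=0$.

**Lemma 3.** Fix finitely many templates. From an index of an r.e. system $\Sigma$ using them, one can compute a finite base $\mathcal G(\Sigma)$, using only their constraints and $(N\ 1)$, with the following property. For every $b<1$, the base has a model with this $b$ iff $\Sigma$ has a solution with this $b$.

*Proof.* Number the letters. The instances in $\Sigma$ of a template $\Theta_j$ are given by an r.e. relation $R_j$ on $\mathbb N$. One can compute a finite definite program $P$, over the function symbols $0$ and successor, whose least Herbrand model defines these relations (see Lloyd, 1987). Let $\mathcal G(\Sigma)$ consist of the clauses of $P$, with weight $(N\ 1)$, and the formulas
$$\forall\bar x\ \big[(\neg R_j(\bar x)\ (N\ 1))\ \vee\ \Theta_j(q(x_1),\dots,q(x_r))\big],$$
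where $q$ is a new unary predicate.

A model with $b<1$ has a world of possibility 1, and this world satisfies $P$. So the first disjunct fails on every tuple of numerals in the relation $R_j$. Hence $z_n=\Pi(q(n))$ is a solution.

Conversely, given a solution, take the domain $\mathbb N$, and interpret the predicates of $P$ by its least model in all worlds. Use one world of possibility 1 in which $q$ is empty and, for each $n$, one world of possibility $z_n$ in which $q$ is $\{n\}$. This is a model. ∎

**Lemma 4.** Let $\mathcal F$ be finite, let $0<\beta\le1$, and suppose that no refutation from $\mathcal C(\mathcal F)$ has valuation at least $\beta$. There is an r.e. system $\Sigma$, using only the constraints of $\mathcal F$, the comparison, $(N\ 1)$ and $(\Pi\ 1)$, with the following properties.

(A) A solution with $b<1$ gives a model of $\mathcal F$ with the same $b$.

(B) There are grades $\gamma_q$ such that, for every $\varepsilon>0$, each single condition of $\Sigma$ has a solution with $b<\beta$ and $z_q\in B_\varepsilon(\gamma_q)$ for all its letters $q$.

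*Proof.* Put $\mathcal F$ in normal form, and give distinct numbers $i$ to all places of all its formulas. We work in a classical language of objects and indices, now without bounds as sorts. Add an object constant, an index constant $o$ and, for each $i$, a predicate $A_i$ and an index-valued function symbol $k_i$. Let $\Gamma$ be a finite Skolemized clausal form of the definitions
$$\forall u\,\forall\bar x\ \big(A_i(u,\bar x)\leftrightarrow\psi_i(\bar x)[u]\big).$$
Take a letter $q_e$ for each ground atom $e$, a letter $q_t$ for each ground index $t$, and a letter $q_{i,\bar a}$ for each place $i$ and tuple $\bar a$ of ground object terms. The system $\Sigma$ consists of:

1. each ground instance of a clause of $\Gamma$, with the literals $e$ and $\neg e$ replaced by $\mathbf 1(q_e)$ and $\mathbf 0(q_e)$;
2. $\mathbf 1(q_o)$;
3. for each formula of $\mathcal F$ and each $\bar a$, its matrix, with $q_{i,\bar a}$ at each $\Pi$-place $i$ and $\neg q_{i,\bar a}$ at each $N$-place $i$;
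4. for each $\Pi$-place $i$ and each $\bar a$, with $t=k_i(\bar a)$, the condition $(q_{i,\bar a}\preceq\bot)\vee\big(\mathbf 1(q_{A_i(t,\bar a)})\wedge q_{i,\bar a}\preceq q_t\big)$;
5. for each $N$-place $i$, each $\bar a$ and each $t$, the condition $\mathbf 0(q_{A_i(t,\bar a)})\vee(q_t\preceq q_{i,\bar a})$.

Only finitely many templates occur.

(A) Take the ground object terms as domain and the ground indices as worlds. Declare $e$ true iff $z_e=1$. By item 1, $\Gamma$ holds, so $A_i$ expresses $\psi_i$. Put $\pi(t)=z_t$ if $z_t>b$, and $\pi(t)=0$ otherwise. By item 2, $\pi(o)=1$.

At a $\Pi$-place, item 4 gives $\hat\Pi(\varphi_i(\bar a))\ge\max(b,z_{i,\bar a})$. At an $N$-place, item 5 gives $z_t\le\max(b,z_{i,\bar a})$ for each world $t$ satisfying $\psi_i(\bar a)$. Hence $\pi(t)\le z_{i,\bar a}$ for these worlds, and $\hat N(\varphi_i(\bar a))\ge1-z_{i,\bar a}$. By item 3 and upward closure, $\mathcal F$ holds.

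(B) Take the graded worlds of Lemma 2, with its world $o$. Interpret $A_i$ by $\psi_i$, and the Skolem symbols so that $\Gamma$ holds. Let $k_i(\bar a)$ be a world of greatest grade satisfying $\psi_i(\bar a)$, if there is one. Every ground term now has a value. Give $q_e$ the grade 1 or 0 according to the truth of $e$. Give $q_t$ the grade of the world $t$, and $q_{i,\bar a}$ the grade $\gamma(\psi_i(\bar a))$.

Items 1 and 2 then hold with $b=0$. Item 3 is Lemma 2(iii), since different places hold different letters. In item 4, either $q_{i,\bar a}$ has grade 0, or the atom is true and the two compared letters have equal grades. In item 5, either the atom is false, or the grade of $q_t$ is at most that of $q_{i,\bar a}$. Finally, whenever $\gamma\le\gamma'$, there are $y\in B_\varepsilon(\gamma)$ and $y'\in B_\varepsilon(\gamma')$ with $y\le y'$. So each condition of items 4 and 5 can be met with $b=0$. ∎

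### B.2 Proof of the dichotomy

Suppose that $\mathcal M$ is not exact. Take a finite base $\mathcal F$ over $\mathcal M$ whose degree $\beta=\mathrm{Incons}(\mathcal F)>0$ is not reached. By Proposition 4, $\beta\le1$. By Proposition 2, no refutation has valuation at least $\beta$. Let $\Sigma$ be given by Lemma 4, and let $\mathcal M_0$ consist of the constraints listed there.

Fix a computable list $\sigma_0,\sigma_1,\dots$ of the conditions of $\Sigma$ in which each occurs infinitely often. Take a copy $q^s$ of every letter $q$ for each stage $s\in\mathbb N$. For $L\in\mathbb N\cup\{\infty\}$, let $\Sigma_L$ consist of:

- for each $s<L$, the condition $\sigma_s$ written in the letters of stage $s$;
- for each $q$ and all $r<s<t<L$, the condition
$$(q^r\preceq q^s\wedge q^s\preceq q^t)\ \vee\ (q^t\preceq q^s\wedge q^s\preceq q^r).\tag{3}$$

*Claim 1: for finite $L$, the system $\Sigma_L$ has a solution with $b<\beta$.*

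Start with arbitrary values in the sets $B_1(\gamma_q)$. At stage $s$, use (B) to choose $b_s<\beta$ and values for the letters of $\sigma_s$ that satisfy $\sigma_s$. Keep the previous values of all other letters. Since $\sigma_s$ has finitely many letters, we can take $\varepsilon$ so small that no value moves away from the real part of its grade.

The successive values of a letter are then constant, or stay on one side of that real part at nonincreasing distance. So they form a monotone sequence, and (3) holds. Take $b=\max_{s<L}b_s$, or $b=0$ if $L=0$.

*Claim 2: $\Sigma_\infty$ has no solution with $b<\beta$.*

Suppose that it has one, with values $z_q^s$. Put $y_q^s=\max(b,z_q^s)$. By (3), $y_q^s$ lies between $y_q^r$ and $y_q^t$ whenever $r<s<t$. Such a sequence converges. Otherwise we could choose the terms at $r$ and $t$ near its lower limit, and the term at $s$ near its upper limit.

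Let $y_q$ be the limit. Put $z_q=y_q$ if $y_q>b$, and $z_q=0$ otherwise. In the first case $z_q^s\to z_q$. So in both cases
$$\lim_s\max(b,z_q^s)=\max(b,z_q),\qquad \limsup_s\,(1-z_q^s)\le1-z_q.$$
Each condition of $\Sigma$ requires the vector of values at its places to lie in a closed, upward closed set. The vector of stage $s$ lies in this set for infinitely many $s$. A limit point of these vectors also lies in it, and is dominated by the vector given by $(z,b)$. Hence $(z,b)$ solves $\Sigma$. By (A), $\mathrm{Incons}(\mathcal F)\le b<\beta$, a contradiction.

*Proof of (a).* Let $L(e)$ be the cardinality of the $e$-th r.e. set. The system $\Sigma_{L(e)}$ is r.e. uniformly in $e$, over a fixed finite set of templates. By Lemma 3 and the two claims,
$$\mathrm{Incons}(\mathcal G(\Sigma_{L(e)}))\ge\beta\iff L(e)=\infty.$$
The set of indices of infinite r.e. sets is $\Pi^0_2$-complete.

*Proof of (b).* For finite $L$, the degrees $\beta_L=\mathrm{Incons}(\mathcal G(\Sigma_L))$ are less than $\beta$, by Claim 1. Suppose that $\sup_L\beta_L<b<\beta$. For this $b$, the solutions $z$ of the systems $\Sigma_L$ form a decreasing sequence of nonempty closed subsets of a compact cube. A common point solves $\Sigma_\infty$, contrary to Claim 2. Hence $\sup_L\beta_L=\beta$, and a subsequence increases strictly to $\beta$. ∎

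## Annex C: Proposition 7

*Sufficiency.* Suppose that all the stated ratios are rational, and fix a finite subfamily. Its coefficients in $\Lambda$ are then all less than 1, or all greater than 1, or all integer powers of one positive number. In each case the set $T$ in the proof of Proposition 6 has only finitely many elements above any $\varepsilon>0$. So it has no infinite strictly increasing sequence. By (∗) and Proposition 5(b), the family is exact.

*Necessity.* Let $\lambda<1<\lambda'$ have an irrational ratio of logarithms. Put $\mu=1/\lambda'$ and $\beta=\lambda\mu$. Define a computable sequence of rationals by $x_0=1$ and
$$x_{n+1}=\begin{cases}\lambda'x_n&\text{if }x_n\le\mu,\\ \lambda x_n&\text{otherwise.}\end{cases}$$
It stays in $(\beta,1]$. On logarithms, each step adds $\log\lambda'$ modulo $\log\lambda'-\log\lambda$. This is an irrational rotation, so the sequence is dense in $(\beta,1]$.

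For $L\in\mathbb N\cup\{\infty\}$, let $\Delta_L$ be the system consisting of $\mathbf 1(q_0)$ and, for each $n<L$:

- the condition $\hat\Pi(q_{n+1})\ge(x_{n+1}/x_n)\,\Pi(q_n)$;
- if $x_n<\mu$, the condition $\hat\Pi(\bot)\ge\lambda\,\Pi(q_n)$.

For finite $L$, take $z_n=x_n$. Let $b$ be the largest $\lambda x_n$ with $n<L$ and $x_n<\mu$, or 0 if there is none. This is a solution with $b<\beta$.

Suppose that $\Delta_\infty$ has a solution with $b<\beta$. Since every $x_n$ exceeds $b$, induction gives $z_n\ge x_n$. Then $b\ge\lambda x_n$ whenever $x_n<\mu$. By density $b\ge\lambda\mu=\beta$, a contradiction.

As in B.2, Lemma 3 now shows that entailment of $(\bot\ (\Pi\ \beta))$ is $\Pi^0_2$-hard. Since $\beta$ is the degree of the base $\{(\bot\ (\Pi\ \beta))\}$, the family is not effective. It is semialgebraic over $\mathbb Q$, so by Corollary 2 it is not exact. ∎
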